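# Self-Synchronizing Perturbed Learning Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a population of $n$ agents can learn an efficient equilibrium when each agent sees only a noisy measurement of its own utility and the agents share no clock. We construct a finite learning automaton whose parameters do not depend on $n$. From every initial state, it brings the population to the payoff-dominant equilibrium, up to a prescribed error, in $O(\log n)$ periods. The result covers random matching in symmetric two-player games, as well as nonlinear multi-player games such as weakest-link games. The agents build a common clock by amplifying the random fluctuations of their own population. Conversely, we show that every learning rule needs at least $\frac12\log_2 n-1$ periods, and that aspiration-based perturbed learning automata with a small step size need exponentially many.

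## I. Introduction

Distributed optimization is often organized as a repeated game, in which each agent adjusts its decision using measurements of its own utility. Such adjustments may settle at an equilibrium that everybody likes less than another one. A payoff-based learning scheme should therefore reach an *efficient* equilibrium. To be useful in a large system, it should also tolerate noise, require no coordination, and converge in a time that grows slowly with the number $n$ of agents.

Existing schemes meet some of these requirements. Aspiration learning [4] and the mood-based rules of [5], [6] select efficient outcomes from exact utility values, as the mutation rate vanishes with $n$ fixed. Substantial noise is handled in [7], [8] by *synchronized exploration phases*. The finite-time guarantees of [9] use both common phases and messages. Chasparis [1] proposed *aspiration-based perturbed learning automata* (APLA) in order to obtain efficiency from a reinforcement scheme, which filters noise without such phases. The later papers [2], [3] pursue this goal for noise of small amplitude, again with a vanishing mutation rate.

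The Stag-Hunt game of Table I shows why large populations are difficult.

**Table I. The Stag-Hunt game**

| | $\mathsf A$ | $\mathsf B$ |
|---|---|---|
| $\mathsf A$ | 5, 5 | 1, 3 |
| $\mathsf B$ | 3, 1 | 4, 4 |

Suppose that agents meet random opponents and that nearly all of them play $\mathsf B$. Suppose also that every measurement equals 1 or 5, with the mean given by the table. Then an occasional high reward reveals nothing about $(\mathsf A,\mathsf A)$. Each agent seems to face a two-armed bandit in which $\mathsf B$ is better, and its own influence on the others is of order $1/n$. The better equilibrium becomes visible when many agents try $\mathsf A$ together, but they have no agreed time at which to do so.

In the present paper, we introduce *self-synchronizing perturbed learning automata* (SPLA) and prove three results.

1. SPLA reach the efficient equilibrium, or any other uniformly continuous selection, in $O(\log n)$ periods from every initial state (Theorem IV.1 and Corollary VI.1). The noise may be as large as the utilities themselves.
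2. The order $\log n$ is optimal, even for agents with unlimited memory, distinct identities and knowledge of $n$ (Theorem VI.1).
3. A rule that reliably avoids an action which is worse in every period needs exponential time (Theorem VI.2). This includes APLA with a small step size.

To our knowledge, this is the first subpolynomial bound for efficient equilibrium selection from noisy own payoffs without a common clock. The mutation model of [10] is exponentially slow under uniform matching [11], and known fast dynamics rely on more structure or more information. They use local interaction [11], [15], known payoffs and observed actions [12], [13], or observed population-wide average payoffs [14].

Several ideas used below come from elsewhere. Synchronization through a mean field goes back to Kuramoto [16], and periodic probing followed by demodulation is the principle of extremum seeking [17]. Logarithmic exit times from unstable equilibria are classical [20]. Signalling through rewards is familiar when players are few, see, e.g., [21]. Closest to our construction is self-stabilizing clock synchronization with short messages [18], [19]. There, agents read messages from sampled agents without noise. Here the only channel is the unknown game. It is noisy, its gain has unknown sign, and the learning itself disturbs it.

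Section II describes the games and Section III the dynamics. Section IV states the main theorem, and Section V proves it. Section VI treats payoff dominance and the two lower bounds. Section VII concludes.

**Notation:**

- $\mathcal A=\{1,\dots,m\}$, $m\ge2$, is the action set, and $\mathcal X$ is the probability simplex over $\mathcal A$, with vertices $e_a$.
- $\mathcal X_\lambda\doteq\{x\in\mathcal X: x_a\ge\lambda/m\text{ for all }a\}$.
- $|\cdot|$ is the $\ell^1$ norm of a vector or signed measure.
- $y=y'\pm\gamma$ means $|y-y'|\le\gamma$.

## II. Population Games

A *game* is a function $u:\mathcal A\times\mathcal X\to[0,1]$. In period $t=1,2,\dots$, each of $n\ge2$ agents plays an action $\alpha_i(t)$. Let $x(t)\in\mathcal X$ be the empirical distribution of these actions, and $x_{-i}(t)$ that of the agents other than $i$. The utility of agent $i$ is $u(\alpha_i(t),x_{-i}(t))$.

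Agent $i$ observes only a *measurement* $\tilde u_i(t)\in[0,1]$ whose mean is this utility. Given the action profile, the measurements are independent of each other and of the past. Their laws may depend on the agent and on the profile, and are otherwise arbitrary. After rescaling, this covers bounded noise of any amplitude.

A point $x\in\mathcal X$ is an *equilibrium* if every action in its support maximizes $u(\cdot,x)$. An equilibrium of the form $e_a$ is a *convention*. Thus $e_a$ is a convention exactly when $(a,\dots,a)$ is a pure Nash equilibrium of the $n$-player game.

**Definition II.1 (Spillover).** A *channel* is a triple $c=(a_c,b_c,b'_c)$ of actions with $b_c\ne b'_c$. Its *spillover* is
$$g_c(x)\doteq\nabla u(a_c,x)\cdot(e_{b_c}-e_{b'_c}).$$

The agents do not know the game. They know only a family $\mathcal U$ to which it belongs, and we assume throughout that this family has the following property.

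**Property II.1 (Signed spillovers).**

(a) For every $u\in\mathcal U$, the functions $u(a,\cdot)$ are twice continuously differentiable. Their first and second partial derivatives are bounded on $\mathcal X$ by a common constant $\kappa\ge1$.

(b) For each $\lambda\in(0,1)$ there is $\Delta\in(0,1]$ such that every spillover of every $u\in\mathcal U$ either vanishes on $\mathcal X$ or has absolute value at least $\Delta$ on $\mathcal X_\lambda$.

The signs of the spillovers may differ from one game of $\mathcal U$ to another.

The basic example is random matching, in which each agent independently samples an opponent and $u(a,x)=\sum_bU_{ab}x_b$. Property II.1 holds for the family of *all* matrices whose entries are pairwise equal or at least $\Delta$ apart. Every symmetric two-player game lies in such a family. An asymmetric game is included by assigning roles at random and letting an action specify a move for each role.

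A nonlinear example is the weakest-link game, in which an agent samples several partners and its payoff is strictly increasing in the lowest action of the group. For $b>b'$, the spillover of $(a,b,b')$ vanishes if $b'\ge a$ and is positive in the interior of $\mathcal X$ otherwise. Hence every finite family of such games has Property II.1.

## III. Self-Synchronizing Perturbed Learning Automata (SPLA)

A *selection* is a map $\Psi:\mathcal U\to\mathcal X$ that is uniformly continuous for the supremum norm on $\mathcal U$. It specifies how the population should play each game. Payoff dominance is treated in Section VI-A.

The dynamics use three small probabilities $\lambda,\eta,\epsilon$ and the following objects.

- *Test points* $y^1,\dots,y^J\in\mathcal X$, such that every point of $\mathcal X$ is within $\lambda$ of one of them.
- A *cycle length* $P>J$, which is a power of two.
- A *lag* $P_c\doteq2^{c-1}P$ for each channel, where the channels are numbered $c=1,\dots,C$ and $C=m^2(m-1)$. We put $Q\doteq2^CP$.
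- A *window length* $W$, which is a multiple of $Q$.
- The *gain* $K\doteq8m/(\lambda\eta\Delta)$ and the response function
$$\phi(y)\doteq\int_0^y\min\{1,\max\{0,\tfrac32-|v|\}\}\,dv .$$

The function $\phi$ is odd, nondecreasing, and concave on $[0,\infty)$. It equals $y$ for $|y|\le\frac12$ and $\operatorname{sign}y$ for $|y|\ge\frac32$. Both $\phi$ and $\phi'$ are 1-Lipschitz.

Agent $i$ remembers its last $W$ *records* $r_i\in\mathcal A\cup\{0\}$, which form its *window*. It also remembers its last $P$ *plans* $\beta_i\in\mathcal A$ and, for each channel, its last $P_c$ *signs* $\sigma_{ic}\in\{-1,1\}$. From the window it computes
$$Y_{ic}(t)\doteq\frac{KP_c}{W}\sum_{\ell=1}^{W/P_c}(-1)^\ell\,\mathbb 1\{r_i(t-\ell P_c)=a_c\}.\tag{1}$$
The window at time $t$ also determines $Y_{ic}(t+j)$ for $0\le j<P_c$.

The *clock reading* $k\in\{0,\dots,P-1\}$ of agent $i$ at time $t$ is defined as follows. If $|Y_{ic}(t)|<1$ for all $c$, then $k=0$. Otherwise, take the first $c$ with $|Y_{ic}(t)|\ge1$. Put $\chi(j)\doteq\operatorname{sign}Y_{ic}(t+j)$ for $0\le j<P_c$, with $\operatorname{sign}0=1$, and extend $\chi$ to $\mathbb Z$ by $\chi(j+P_c)=-\chi(j)$. The least period of $\chi$ divides the power of two $2P_c$ and does not divide $P_c$, so it equals $2P_c$. Hence a unique $k'$ modulo $2P_c$ makes the word $(\chi(j-k'))_{0\le j<2P_c}$ lexicographically least. The reading is $k\doteq k'\bmod P$.

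Given its reading, the agent forms the *table*
$$\hat u(a,j)\doteq\frac{mP}{\lambda W}\,\#\{1\le\ell\le W:\ \ell\equiv k-j \pmod P,\ r_i(t-\ell)=a\}.\tag{2}$$
For each of the finitely many tables, fix a *fitted game* $u'\in\mathcal U$ with $u'(a,y^j)=\hat u(a,j)\pm9\kappa\lambda$ for all $a$ and $1\le j\le J$. If there is none, fix any $u'\in\mathcal U$.

**Table II. Self-synchronizing perturbed learning automata**

> In period $t$, agent $i$ performs the following steps, with independent randomizations.
>
> 1. **(sign update)** For each $c$, with probability $1-\epsilon$, set $\sigma_{ic}(t)=-\sigma_{ic}(t-P_c)$. Otherwise, draw $\sigma_{ic}(t)$ with mean $(1-\epsilon)\phi(Y_{ic}(t))$.
> 2. **(plan update)** With probability $1-\epsilon^2$, set $\beta_i(t)=\beta_i(t-P)$. Otherwise, *revise*: draw $\beta_i(t)$ from $y^k$ if the reading $k$ lies in $\{1,\dots,J\}$, and from $\Psi(u')$ if it does not.
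> 3. **(action update)** With probability $\lambda$, *tremble*, that is, play a uniformly random action. For each $c$, with probability $\eta$, play $b_c$ if $\sigma_{ic}(t)=1$ and $b'_c$ otherwise. With the remaining probability $1-\lambda-C\eta$, play $\beta_i(t)$.
> 4. **(evaluation)** After a tremble, set $r_i(t)=\alpha_i(t)$ with probability $\tilde u_i(t)$. In all other cases, set $r_i(t)=0$.

The rule has finitely many states and never uses the value of $t$ or of $n$.

For intuition, consider the Stag-Hunt game with one channel of lag one. Each agent then leans slightly towards $\mathsf A$ either in even periods or in odd periods. If a small majority uses the even periods, $\mathsf A$ pays a little more in those periods. The statistic (1) detects this, and further agents join the majority. A chance imbalance of order $n^{-1/2}$ thus grows to order one in $O(\log n)$ periods.

With longer lags, the same mechanism produces a periodic pattern from which all agents read the same time. They then try the test points together and learn the game. Using every channel ensures that one of them has a positive spillover, unless the utilities do not depend on the population at all.

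**Property III.1 (Order of the parameters).** Given $\delta\in(0,1)$, first choose $\lambda\le\delta/36$ so that, for $u,u'\in\mathcal U$,
$$\|u-u'\|_\infty\le20\kappa\lambda\ \Longrightarrow\ |\Psi(u)-\Psi(u')|\le\delta/4.\tag{3}$$
Fix the test points and $\Delta$ accordingly. Then choose, in this order, $P\ge4J/\delta$, a sufficiently small $\eta\le\lambda/C$, a sufficiently large $W$, and a sufficiently small $\epsilon\le\eta$.

Here "sufficiently" refers to finitely many conditions that appear in Section V. Each involves only $\mathcal U$ and the parameters chosen earlier.

## IV. Stochastic Stability in Logarithmic Time

### A. Terminology and notation

An *automaton* consists of a measurable state space, a map from states to actions, and a transition kernel that draws the next state from the current state and measurement. Different agents randomize independently. SPLA take this form once the outcome of step 3 is included in the state.

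We express the absence of a common clock by allowing *arbitrary initial states*. An agent may count periods, but the counters of different agents need not agree.

The *loss* in period $t$ is
$$L(t)\doteq\tfrac12|x(t)-\Psi(u)|.$$
If $\Psi(u)=e_a$, this is the fraction of agents that do not play $a$.

**Definition IV.1 (Selection time).** The selection time $T_n(\delta)$ of $n$ automata is the least $T$ such that
$$\frac1{T'}\sum_{t=1}^{T'}\mathbb E\,L(t)\le\delta$$
for all $T'\ge T$, all $u\in\mathcal U$, all measurement laws and all initial states. It is infinite if there is no such $T$.

### B. Main result

**Theorem IV.1 (Selection in logarithmic time).** *Let $\mathcal U$ have Property II.1, let $\Psi$ be a selection, and let $\delta\in(0,1)$. Let all agents use SPLA with parameters as in Property III.1. There is a constant $\Gamma$ such that, for every $n\ge2$, every $u\in\mathcal U$, all measurement laws, all initial states and all $t\ge1$,*
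$$\mathbb P\Big[\frac1P\sum_{s=t}^{t+P-1}L(s)>\frac\delta2\Big]\le\Gamma e^{-t/(\Gamma\log n)}+\Gamma e^{-n/\Gamma}.\tag{4}$$
*Consequently:*

*(a) $T_n(\delta)=O(\log n)$ as $n\to\infty$;*

*(b) under every invariant probability measure, the event in (4) has probability at most $\Gamma e^{-n/\Gamma}$.*

No parameter has to vanish as the population grows. Since the initial states are arbitrary, the population also recovers in logarithmic time if its memories are corrupted or the game changes within $\mathcal U$. The constants are large, and $Q$ alone is exponential in $m^3$. The theorem concerns the dependence on $n$.

## V. Technical Derivation

We first derive a recursion for the population averages and show that the channels almost decouple. We then show that each channel with positive spillover starts to oscillate within $O(\log n)$ periods and keeps oscillating. Finally, we show that this yields a common clock.

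Call a channel *active* if $g_c\ge\Delta$ on $\mathcal X_\lambda$, and *passive* otherwise. Since $\mathcal X_\lambda$ is connected, a passive channel has $g_c\le0$ there. Put
$$\bar G\doteq8\kappa/\Delta,\qquad\varrho\doteq1/(4\bar G),\qquad\theta\doteq\min\{\varrho/2,\,1/Q\}.$$
These numbers do not depend on $\eta$, $W$ or $\epsilon$. The letter $M$ denotes constants that may depend on $\mathcal U$ and on all parameters *except* $\epsilon$. No constant below depends on $n$, the particular game, the measurement laws or the initial states.

### A. Aggregate process

Let
$$z_c(t)\doteq\frac1n\sum_i\sigma_{ic}(t),\qquad w(t)\doteq\frac1n\sum_ie_{\beta_i(t)}.$$
The aggregate state $Z(t)\doteq(z(t),w(t))$ lies in $\mathcal Z\doteq[-1,1]^C\times\mathcal X$. We use the norm
$$\|(z,w)\|\doteq\max\{|z_1|,\dots,|z_C|,\ |w|/\eta\}.$$
The *inherited state* $Z^-(t)$ has components $z_c^-(t)\doteq-z_c(t-P_c)$ and $w^-(t)\doteq w(t-P)$.

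Let $\mathcal G_t$ and $\mathcal F_t$ be the $\sigma$-fields generated up to steps 2 and 4 of period $t$, respectively. For $t\ge2$, the mean of $x(t)$ given $\mathcal G_t$ is $\bar x(Z(t))$, where
$$\bar x(Z)\doteq\hat x(w)+\frac\eta2\sum_cz_c(e_{b_c}-e_{b'_c}),\qquad
\hat x(w)\doteq(1-\lambda-C\eta)w+\frac{\lambda+C\eta}{m}\mathbf 1 .$$
Both $\bar x$ and $\hat x$ lie in $\mathcal X_\lambda$, and
$$|\bar x-w|\le4\lambda,\qquad|\bar x-\hat x|\le C\eta,\qquad|\bar x(Z)-\bar x(Z')|\le(C+1)\eta\|Z-Z'\|.\tag{5}$$
Let $q(Z)$ be the law on $\mathcal A\cup\{0\}$ with $q_a(Z)\doteq(\lambda/m)\,u(a,\bar x(Z))$ for $a\in\mathcal A$.

A *history* is an element $\mathbf Z=(Z(t-W),\dots,Z(t-1))$ of $\mathcal Z^W$, with the maximum norm. The actual history at time $t$ is written $\mathbf Z_t$. The *ideal window* of a history consists of independent records with laws $q(Z(t-W)),\dots,q(Z(t-1))$. For this window, let $\bar Y_c(\mathbf Z)$ be the mean of the statistic $Y_c$ in (1), let $F_c(\mathbf Z)$ be the mean of $\phi(Y_c)$, and let $H(\mathbf Z)\in\mathcal X$ be the law of a revised plan.

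Define the drift $\Lambda(\mathbf Z)$ by its components
$$\Lambda_c\doteq(1-\epsilon)F_c-z_c^-,\qquad\Lambda_w\doteq\epsilon(H-w^-).$$
Since $\epsilon\le\eta$, we have $\|\Lambda\|\le2$. The law of the ideal window is $M$-Lipschitz in $\mathbf Z$. Hence $\Lambda$ is $M$-Lipschitz and $\Lambda_w$ is $M\epsilon$-Lipschitz.

**Lemma V.1 (Aggregate recursion).** *For $t\ge W+2$,*
$$Z(t)=Z^-(t)+\epsilon\Lambda(\mathbf Z_t)+\omega(t),\qquad\|\omega(t)\|\le\xi(t)+\sum_{s=t-W}^{t-1}\zeta(s).\tag{6}$$
*Here $\xi(t)$ is $\mathcal G_t$-measurable and $\zeta(t)$ is $\mathcal F_t$-measurable. For all $t\ge2$ and $\gamma>0$,*
$$\mathbb P[\xi(t)>\gamma\mid\mathcal F_{t-1}]\le Me^{-n\gamma^2/M},\qquad
\mathbb P[\zeta(t)>\gamma\mid\mathcal G_t]\le Me^{-n\gamma^2/M}.\tag{7}$$

*Proof.* Let $\xi(t)\doteq\|Z(t)-\mathbb E[Z(t)\mid\mathcal F_{t-1}]\|$. Given $\mathcal F_{t-1}$, the state $Z(t)$ is an average of $n$ independent bounded vectors. Hoeffding's inequality gives the first bound in (7).

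Let $\pi_t$ be the empirical distribution of the $n$ windows $(r_i(t-W),\dots,r_i(t-1))$, and let $\pi'_t$ be its marginal on the last $W-1$ entries. Put
$$\zeta(t)\doteq|\pi_{t+1}-\pi'_t\otimes q(Z(t))|.$$
Let $I_{ia}$ indicate that agent $i$ trembles to $a$ in period $t$. With $\bar x=\bar x(Z(t))$,
$$\begin{aligned}\mathbb 1\{r_i(t)=a\}-q_a(Z(t))={}&\big[\mathbb 1\{r_i(t)=a\}-I_{ia}u(a,x_{-i}(t))\big]\\&+I_{ia}\big[u(a,x_{-i}(t))-u(a,\bar x)\big]+\big[I_{ia}-\lambda/m\big]u(a,\bar x).\end{aligned}$$
An entry of $\pi_{t+1}-\pi'_t\otimes q(Z(t))$ with last symbol $a$ is $1/n$ times the sum of this expression over a $\mathcal G_t$-measurable set of agents. An entry with last symbol $0$ is minus a sum of $m$ such entries.

The first terms on the right are independent and centered given the outcomes of step 3. The third terms are independent and centered given $\mathcal G_t$. The second term has absolute value at most $\kappa(|x(t)-\bar x|+2/n)$, and $x(t)$ is an average of independent vectors given $\mathcal G_t$. Applying Hoeffding's inequality to the three contributions gives the second bound in (7).

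Taking marginals does not increase the $\ell^1$ distance. Induction on the number of entries therefore gives
$$\Big|\pi_t-\bigotimes_{s=t-W}^{t-1}q(Z(s))\Big|\le\sum_{s=t-W}^{t-1}\zeta(s).$$
Finally, $\mathbb E[Z(t)\mid\mathcal F_{t-1}]$ is $Z^-(t)+\epsilon\Lambda$ with the law of the ideal window replaced by $\pi_t$. Since $\epsilon\le\eta$, this proves (6). ∎

### B. Decoupling of the channels

Call a history *periodic* if $z_c(s)=-z_c(s-P_c)$ and $w(s)=w(s-P)$ whenever both times lie in the window. Let $\mathbf Z^\circ$ be the periodic history that agrees with $\mathbf Z$ in the last $P_c$ values of each $z_c$ and in the last $P$ values of $w$. The map $\mathbf Z\mapsto\mathbf Z^\circ$ is linear, preserves $Z^-$, and does not increase the norm. The seminorm $[\mathbf Z]\doteq\|\mathbf Z-\mathbf Z^\circ\|$ satisfies
$$[\mathbf Z_t]\le W\max_{t-W\le s<t}\|Z(s)-Z^-(s)\|.\tag{8}$$
The same definitions and facts apply to differences of histories.

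Define the *loop gain* $G_c\doteq(4/\Delta)\,g_c(\hat x(w^-))$. It depends on the history, but it always lies in $[4,\bar G]$ for an active channel and in $[-\bar G,0]$ for a passive one.

**Lemma V.2 (Response of a channel).** *Let $\eta$ be small enough, and then $W$ large enough. For every channel $c$, every history $\mathbf Z$ and every difference $\mathbf D$ of two histories,*
$$\bar Y_c=G_cz_c^-\pm\big(\tfrac\theta4+M[\mathbf Z]\big),\qquad F_c=\phi(\bar Y_c)\pm\tfrac\theta4,\tag{9}$$
*and the derivative of $F_c$ at $\mathbf Z$ in the direction $\mathbf D$ satisfies*
$$dF_c(\mathbf D)=\phi'(\bar Y_c)\,G_cD_c^-\pm\Big(\big(\tfrac\theta4+M[\mathbf Z]\big)\|\mathbf D\|+M[\mathbf D]\Big).\tag{10}$$

*Proof.* Put $N\doteq W/P_c$. By the definition of $K$,
$$\bar Y_c=\frac8{\eta\Delta}\cdot\frac1N\sum_{\ell=1}^N(-1)^\ell\,u\big(a_c,\bar x(Z(t-\ell P_c))\big).$$

Suppose first that $\mathbf Z$ and $\mathbf D$ are periodic, and consider the times $t-\ell P_c$.

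- The components $w$ and $z_{c'}$, $c'<c$, are constant in $\ell$. Since $N$ is even, their alternating averages vanish.
- For $c'>c$, the component $z_{c'}$ changes sign when $\ell$ increases by the even number $2^{c'-c}$. Since $2^{c'-c+1}$ divides $N$, its alternating average vanishes too.
- For the channel itself, $(-1)^\ell z_c(t-\ell P_c)=z_c^-$ for all $\ell$.

Thus, if $u(a_c,\cdot)$ is replaced by its first-order expansion at $\hat x(w^-)$, then $\bar Y_c$ becomes exactly $G_cz_c^-$. Likewise, if the gradient of $u(a_c,\cdot)$ is replaced by its value at $\hat x(w^-)$, then $d\bar Y_c(\mathbf D)$ becomes exactly $G_cD_c^-$. By (5), the errors are at most
$$4\kappa C^2\eta/\Delta\qquad\text{and}\qquad8\kappa C(C+1)\eta\|\mathbf D\|/\Delta,$$
respectively. For small $\eta$, these are at most $\theta/8$ and $\theta\|\mathbf D\|/8$.

The first two derivatives of $\bar Y_c$ are bounded by $M$. For general $\mathbf Z$ and $\mathbf D$, passing to $\mathbf Z^\circ$ and $\mathbf D^\circ$ therefore changes $\bar Y_c$ by at most $M[\mathbf Z]$. It changes $d\bar Y_c(\mathbf D)$ by at most $M([\mathbf Z]\|\mathbf D\|+[\mathbf D])$.

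It remains to compare $F_c$ with $\phi(\bar Y_c)$. In the ideal window, $Y_c$ has standard deviation at most $K/\sqrt N$. Hence $F_c=\phi(\bar Y_c)\pm K/\sqrt N$.

Moreover, $F_c$ is affine in the success probability of each indicator in (1). If $Y'$ denotes $Y_c$ without its $\ell$th term, the corresponding slope is
$$\mathbb E\big[\phi(Y'+(-1)^\ell K/N)-\phi(Y')\big]=(-1)^\ell\frac KN\Big(\phi'(\bar Y_c)\pm\frac{2K}{\sqrt N}\Big),$$
because $\phi'$ is 1-Lipschitz. Summing over $\ell$ and using (5), we obtain
$$dF_c(\mathbf D)=\phi'(\bar Y_c)\,d\bar Y_c(\mathbf D)\pm2K^2\kappa(C+1)N^{-1/2}\|\mathbf D\|.$$
Since $N\ge W/Q$ and $K$ does not depend on $W$, both (9) and (10) follow for large $W$. ∎

### C. Persistence of oscillations

Let $E_t$ be the event that $\|\omega(s)\|\le\epsilon^2$ for all $W+2\le s\le t$, and put $t_*\doteq2W+2$. On $E_t$, relations (6) and (8) give $[\mathbf Z_s]\le3W\epsilon$ for $t_*\le s\le t$. For these $s$ and small $\epsilon$, (6) and (9) then yield
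$$\bar Y_c(\mathbf Z_s)=G_cz_c^-(s)\pm\theta/2,\tag{11}$$
$$z_c(s)=z_c^-(s)+\epsilon\big(\phi(G_cz_c^-(s))-z_c^-(s)\pm\theta\big).\tag{12}$$

A *cell* is a channel $c$ together with a residue class modulo $P_c$. There are fewer than $Q$ cells. A cell is *updated* at the times $s$ in its class, and its *value* is $z_c(s)$ at its latest update. A cell of an active channel is *dormant* if its absolute value is at most $\varrho$, and *locked* if its absolute value is at least $1/2$.

**Lemma V.3 (Locking).** *There is a constant $T_1$ such that the following hold on $E_t$, for $t_*\le\tau\le t$.*

*(a) An active cell that is not dormant at time $\tau$ is never dormant in $[\tau,t]$. Its value changes sign at every update in $(\tau,t]$, and it is locked throughout $[\tau+T_1,t]$.*

*(b) Every passive cell has absolute value at most $\varrho$ throughout $[\tau+T_1,t]$.*

*Proof.* (a) Since $\phi$ is odd, it suffices to consider $v\doteq z_c^-(s)>\varrho$. The concave function $\phi(4v)-v$ equals $3\varrho$ at $v=\varrho$ and $1/4>3\varrho$ at $v=3/4$. Since $G_c\ge4$, relation (12) gives $z_c(s)\ge v+2\epsilon\varrho$ when $v\le3/4$. When $v>3/4$, it gives $z_c(s)\ge v-3\epsilon\ge1/2$. The claims follow, because each cell is updated at least once in every $Q$ periods.

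(b) Here $\phi(G_cz_c^-)=-\gamma z_c^-$ for some $\gamma\in[0,\bar G]$. If $\epsilon(1+\bar G)\le1$, then (12) gives $|z_c(s)|\le(1-\epsilon)|z_c^-(s)|+\epsilon\theta$. After a bounded number of updates, the absolute value is at most $2\theta\le\varrho$. ∎

### D. Escape from the unsynchronized states

A dormant cell is unstable, but (12) does not show that it escapes. The error $\theta$ is a constant, whereas the random fluctuations are of order $n^{-1/2}$. The plans and the other channels might conceivably hold the cell near zero. We rule this out by showing that two slightly different copies of the process cannot both be held there.

**Proposition V.1 (Escape).** *There are constants $p>0$ and $n_0$, and a time $T_2=O(\log n)$, with the following property. Let $n\ge n_0$ and $\tau\ge t_*$. Suppose that $E_\tau$ holds and that some cell is dormant at time $\tau$. Then, with probability at least $p$ given $\mathcal F_\tau$, either $E_{\tau+T_2}$ fails or fewer cells are dormant at time $\tau+T_2$ than at time $\tau$.*

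*Proof.* We condition on $\mathcal F_\tau$. Within this proof, $O(\cdot)$ hides constants that do not depend on $\epsilon$.

*Step 1: two copies.* Let $t_0$ be the first time after $\tau+T_1+W$ at which a cell that was dormant at time $\tau$ is updated. Let $c_0$ be the channel of this cell. Construct a second copy of the process, marked by primes, as follows. It agrees with the first copy up to step 2 of period $t_0$, except that the signs $\sigma_{ic_0}(t_0)$ are drawn again independently. Afterwards the copies evolve independently. Each copy has the law of the original process. Put
$$D(t)\doteq Z(t)-Z'(t),\qquad S(t)\doteq\max_{s\le t}\|D(s)\|,\qquad V_0\doteq|D_{c_0}(t_0)|=S(t_0).$$

*Step 2: an event of probability bounded below.* For constants $\gamma_1,\gamma_2\ge1$, consider three successive events:

1. $\zeta(s)\le\gamma_1/\sqrt n$ for $t_0-W\le s<t_0$.
2. $V_0\ge\gamma_2/\sqrt n$.
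3. In both copies, $\zeta(s)$ for $s\ge t_0$ and $\xi(s)$ for $s>t_0$ are at most $\gamma_1(1+s-t_0)/\sqrt n$.

By (7), we can fix $\gamma_1$ so that the first and third events each have probability at least $1/2$, given what precedes them. On these two events, (6) gives
$$\|\omega(t)-\omega'(t)\|\le2(W+1)\gamma_1(1+t-t_0)/\sqrt n\qquad(t>t_0).$$
We can therefore fix $\gamma_2$ so that, on all three events,
$$\|\omega(t)-\omega'(t)\|\le\epsilon^2V_0(1+\epsilon)^{(t-t_0)/Q}\qquad(t>t_0).\tag{13}$$

Given $\mathcal F_{t_0-1}$, each sign differs from its inherited value with a probability in $[\epsilon^2/2,\epsilon]$. Hence $nD_{c_0}(t_0)$ is a sum of $n$ independent centered variables, each bounded by 2 and of variance at least $\epsilon^2$. By the Berry–Esseen theorem, the second event has conditional probability at least some $p'>0$ for all $n\ge n_0$. All three events thus occur with probability at least $p'/4$.

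We claim that, on these events, the conclusion of the proposition holds for at least one copy. This proves the proposition with $p=p'/8$.

Suppose that the conclusion fails for both copies. Then $E_{\tau+T_2}$ holds for both. By Lemma V.3, both have the same fixed set of dormant cells throughout $[\tau,\tau+T_2]$. From time $\tau+T_1$ on, all other active cells are locked, with equal signs in the two copies.

*Step 3: growth of the difference.* Let $t_k\doteq t_0+W+(k-1)Q$ for $k\ge1$. Let $V_k$ be the largest absolute difference between the two values of a dormant cell at time $t_k$. We prove by induction that, as long as $t_k\le\tau+T_2$,
$$S(t_k)\le2V_k,\qquad V_k\ge\tfrac12V_0(1+\epsilon)^{(t_k-t_0)/Q}.\tag{14}$$

Since $\Lambda$ is Lipschitz, (6) gives
$$\|D(t)-D^-(t)\|\le\epsilon MS(t-1)+\|\omega(t)-\omega'(t)\|\qquad(t>t_0).\tag{15}$$
During the first $W$ periods after $t_0$, (13) and (15) bound these increments by $O(\epsilon V_0)$. Hence $S(t_1)\le(1+O(\epsilon))V_0$ and $V_1\ge(1-O(\epsilon))V_0$. This gives (14) for $k=1$ when $\epsilon$ is small.

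Assume (14) for $k$. For $t_0<t\le t_{k+1}$, the right side of (13) is at most $4\epsilon^2V_k$. Applying (15) over the $Q$ periods after $t_k$ gives $S(t_{k+1})\le3V_k$. Consequently,
$$\|D(t)-D^-(t)\|=O(\epsilon V_k)\qquad(t_0<t\le t_{k+1}).\tag{16}$$

Now let $t_k<t\le t_{k+1}$. Since $t-W>t_0$, relations (8) and (16) give $[\mathbf D_t]=O(\epsilon V_k)$. Every history on the segment from $\mathbf Z'_t$ to $\mathbf Z_t$ has seminorm at most $3W\epsilon$. Integrating (10) along this segment yields
$$F_c(\mathbf Z_t)-F_c(\mathbf Z'_t)=\tilde G\,D_c^-(t)\pm\big(\tfrac34\theta+O(\epsilon)\big)V_k,$$
where $\tilde G$ is the average of $\phi'(\bar Y_c)G_c$ over the segment. The estimate (11) also holds along the segment. There are three cases for the cell of channel $c$ that is updated at time $t$.

- If it is dormant, then $|\bar Y_c|\le\bar G\varrho+\theta/2\le1/2$. Thus $\phi'=1$ and $\tilde G\ge4$.
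- If it is locked, then $|z_c^-|\ge1/2$ along the whole segment, because the two signs agree. Thus $|\bar Y_c|\ge3/2$ and $\tilde G=0$.
- If it is passive, then $\tilde G\in[-\bar G,0]$.

For small $\epsilon$, (6) therefore gives
$$D_c(t)=\mu\,D_c^-(t)\pm\epsilon\theta V_k,\qquad\mu\doteq(1-\epsilon)(1+\epsilon\tilde G).\tag{17}$$
Here $\mu\ge1+2\epsilon$ for dormant cells, and $\mu\in[0,1]$ for all other cells. Since $\Lambda_w$ is $M\epsilon$-Lipschitz, (17) also holds for $D_w/\eta$, with $\mu=1$.

Consider the dormant cell that attains $V_k$. By (17), its absolute difference grows by at least $\epsilon V_k$ at each update. Hence $V_{k+1}\ge(1+\epsilon)V_k$.

In $(t_k,t_{k+1}]$, the differences of the dormant cells are at most $(1+O(\epsilon))V_k\le2V_k$, by (16). By (17), those of the other cells and of $w/\eta$ are at most
$$2V_k+Q\epsilon\theta V_k\le(2+\epsilon)V_k\le2V_{k+1}.$$
This proves (14) for $k+1$.

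Finally, $V_k\le2$ and $V_0\ge n^{-1/2}$. So (14) is contradictory when $T_2$ is a sufficiently large multiple of $\log n$. ∎

### E. The common clock

**Proposition V.2 (Synchronized exploration).** *There is a constant $T_3$ with the following property. Suppose that $E_{t+2Q}$ holds and that no cell is dormant at time $t-T_3\ge t_*$. Then*
$$|\bar x(Z(s))-\Psi(u)|\le\delta/4+8\lambda$$
*for all but at most $J$ of the times $s\in[t,t+P)$.*

*Proof.* By Lemma V.3 and (11), the following hold for $t-T_3+T_1<s\le t+2Q$. A passive channel has $|\bar Y_c(\mathbf Z_s)|\le1/2$. An active channel has $|\bar Y_c(\mathbf Z_s)|\ge3/2$, and the sign of $\bar Y_c(\mathbf Z_s)$ reverses when $s$ increases by $P_c$. In the rest of the proof, $t-T_3+T_1<s<t+P$.

Call the ideal window at time $s$ *typical* if both of the following hold.

- Each $Y_c(s+j)$, $0\le j<P_c$, differs from its mean $\bar Y_c(\mathbf Z_{s+j})$ by less than $1/2$.
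- For each action and each residue class modulo $P$, the normalized count in (2) is within $\lambda$ of its mean.

These are fewer than $Q+mP$ statistics, and their variances tend to zero uniformly as $W\to\infty$. By Chebyshev's inequality, the ideal window is typical with probability at least $1-\lambda$ when $W$ is large.

On $E_{t+2Q}$, the plan component of (6) reads
$$w(s)=(1-\epsilon^2)\,w(s-P)+\epsilon^2\big(H(\mathbf Z_s)\pm\eta\big).$$
Suppose that $H(\mathbf Z_s)=y\pm\gamma$ along a residue class modulo $P$. After a bounded number of updates, $w(s)=y\pm(\gamma+2\lambda)$ along that class. By (5),
$$\bar x(Z(s))=y\pm(\gamma+6\lambda).\tag{18}$$

Assume first that some channel is active. A typical window chooses the first active channel. Its pattern at time $s$ is $j\mapsto\chi^*(s+j)$ for one fixed sequence $\chi^*$. Its reading is therefore $k(s)=(s-s^*)\bmod P$ for a fixed $s^*$.

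Whenever $k(s)=j\in\{1,\dots,J\}$, it follows that $H(\mathbf Z_s)=y^j\pm2\lambda$. By (18), after a bounded time we have $\bar x(Z(s))=y^j\pm8\lambda$ at all such times. After $W$ further periods, every typical window has
$$\hat u(a,j)=u(a,y^j)\pm9\kappa\lambda\qquad\text{for all }a,j.\tag{19}$$

If no channel is active, then all spillovers vanish, since exchanging $b_c$ and $b'_c$ reverses their sign. Each $u(a,\cdot)$ is then constant. A typical window has reading $k(s)=0$, and (19) holds again.

In both cases, (19) shows that the true game fits the table. The fitted game $u'$ is therefore within $18\kappa\lambda$ of $u$ at the test points, and within $20\kappa\lambda$ everywhere. By (3),
$$H(\mathbf Z_s)=\Psi(u)\pm(\delta/4+2\lambda)\qquad\text{whenever }k(s)\notin\{1,\dots,J\}.$$
A second application of (18) completes the proof, with $T_3$ larger than the sum of the bounded waiting times. ∎

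### F. Proof of Theorem IV.1

By enlarging $\Gamma$, we may assume that $n\ge n_0$ and $t\ge t_*+T_3$. We may also assume that $t\le n^2$. Indeed, the initial states are arbitrary, so the Markov property reduces a larger $t$ to $t=n^2$. At that time, the first term of (4) is at most the second.

By (6), (7) and a union bound, $E_{t+2Q}$ fails with probability exponentially small in $n$. By Hoeffding's inequality, the same is true of the event that $|x(s)-\bar x(Z(s))|\le\lambda$ for all $s\in[t,t+P)$.

Starting at $t_*$, mark off $I\doteq\lfloor(t-T_3-t_*)/T_2\rfloor$ stages of length $T_2$. Call a stage ending at time $s$ *successful* if $E_s$ fails, or no cell is dormant at time $s$, or the number of dormant cells has fallen during the stage. By Lemma V.3 and Proposition V.1, each stage is successful with conditional probability at least $p$.

If $E_{t+2Q}$ holds and some cell is dormant at time $t-T_3$, then fewer than $Q$ stages were successful. This has probability at most $2^Q(1-p/2)^I$.

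Outside these exceptional events, Proposition V.2 gives
$$L(s)\le\tfrac12(\delta/4+9\lambda)\le\delta/4$$
for all but $J\le\delta P/4$ of the times in $[t,t+P)$. This proves (4).

Summing (4) over $t$ gives
$$\sum_{t=1}^T\mathbb E\,L(t)\le P+T\delta/2+\Gamma^2\log n+T\,\Gamma e^{-n/\Gamma},$$
which implies (a). Letting $t\to\infty$ in (4) gives (b). ∎

## VI. Convergence to Efficient Outcomes

### A. Payoff-dominant equilibria

**Corollary VI.1.** *Let $\mathcal U$ have Property II.1, and let $\delta\in(0,1)$. A single finite automaton achieves $T_n(\delta)=O(\log n)$ in each of the following cases.*

*(a) Every $u\in\mathcal U$ has a convention, and the numbers $u(a,e_b)$ are pairwise equal or at least $\Delta_0$ apart, for a common $\Delta_0>0$. The target $\Psi(u)$ is the convention with the highest utility, with ties broken by index.*

*(b) $\mathcal U$ is finite, for instance the family of all $m\times m$ matrices with entries in a given finite set. The target $\Psi(u)$ is an equilibrium, pure or mixed, with the highest average utility.*

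*Proof.* In case (a), two games at distance less than $\Delta_0/2$ order the numbers $u(a,e_b)$ in the same way, so they have the same target. In case (b), every map on $\mathcal U$ is uniformly continuous. Theorem IV.1 applies in both cases. ∎

### B. Logarithmic time is necessary

Rescale Table I to $[0,1]$. The Stag-Hunt game becomes
$$u(\mathsf A,x)=x_{\mathsf A},\qquad u(\mathsf B,x)=(3-x_{\mathsf A})/4.$$
For $0\le y\le2/5$, let $v^y$ be the game with constant utilities
$$v^y(\mathsf A,\cdot)=y,\qquad v^y(\mathsf B,\cdot)=(3-y)/4.$$
The efficient equilibrium is $e_{\mathsf A}$ in the Stag-Hunt game and $e_{\mathsf B}$ in every $v^y$.

For the rest of this section, $\mathcal U$ is any family that contains these games, and $\Psi$ takes these values on them. The family of Corollary VI.1(a) consisting of all $2\times2$ matrices with a convention and with $\Delta_0=1/4$ is an example. For this family, the next theorem shows that the optimal selection time is $\Theta(\log n)$.

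**Theorem VI.1 (Lower bound).** *Consider any $n$ automata. They may differ from each other, depend on $n$, and have infinitely many states. For $\delta\le1/4$,*
$$T_n(\delta)\ge\tfrac12\log_2n-1.$$

*Proof.* Suppose that $T\doteq T_n(\delta)$ is finite, and let the measurements take values in $\{0,1\}$. In the game $v^y$, the agents evolve independently. Fix initial states, and let $f_t(y)$ be the expected fraction playing $\mathsf A$ in period $t$ of that game. It is a polynomial in $y$.

Take an integer $N\ge2T\sqrt n$. By the definition of $T$, the average $\bar f(y)\doteq N^{-1}\sum_{t\le N}f_t(y)$ lies in $[0,1/4]$. The intermediate value theorem gives $y\in[0,1/4]$ with $\bar f(y)=y$.

Give each agent an independent age, uniform on $\{0,\dots,N-1\}$. As its new initial state, take the state it reaches after playing $v^y$ for that many periods. From these states, run a *reference* population in $v^y$ and a *real* population in the Stag-Hunt game.

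The reference agents are independent. For $t\le T$, their expected fraction playing $\mathsf A$ is
$$N^{-1}\sum_{j=0}^{N-1}f_{t+j}(y)=y\pm T/N.$$
The expected distance of this fraction from $y$ is therefore at most $1/(2\sqrt n)+T/N\le1/\sqrt n$.

Couple each real agent with its reference copy until they first receive different measurements. Let $d_t$ be the expected fraction of pairs that have separated before period $t$. Then
$$\mathbb E|x_{\mathsf A}(t)-y|\le d_t+1/\sqrt n.$$
For a pair that has not separated, the two success probabilities differ by at most $|x_{\mathsf A}(t)-y|+1/n$. Using a maximal coupling of the measurements, we obtain
$$d_1=0,\qquad d_{t+1}\le2d_t+2/\sqrt n.$$
Hence $d_t\le(2^t-2)/\sqrt n$, and $\mathbb E\,x_{\mathsf A}(t)\le1/4+2^T/\sqrt n$ for all $t\le T$.

The definition of $T$ requires the average of $\mathbb E\,x_{\mathsf A}(t)$ over $t\le T$ to be at least $3/4$. Therefore $2^T\ge\sqrt n/2$. ∎

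The logarithm is due to the missing clock. If the reading in step 2 of Table II is replaced by the true time modulo $P$, the proof of Proposition V.2 gives a selection time that stays bounded as $n\to\infty$.

Some condition on the spillovers is also needed. Replace the Stag-Hunt game by a smooth game that equals $v^0$ whenever $x_{\mathsf A}\le2/5$ and in which $e_{\mathsf A}$ is payoff dominant. Run the construction above with $y=0$. The two populations coincide until the reference fraction exceeds $2/5-1/n$, while its mean is at most $1/4+T/N$. By Hoeffding's inequality, every rule then has a selection time exponential in $n$.

### C. Steady rules need exponential time

**Definition VI.1 (Steady automaton).** An automaton with binary measurements is *steady* if there is $T_0\ge1$ with the following property. Suppose that, in every period, the conditional probability of success is at most $2/5$ when it plays $\mathsf A$ and at least $3/5$ when it plays $\mathsf B$. Then, from every initial state, it plays $\mathsf A$ after $T_0$ transitions with probability at most $1/4$.

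**Theorem VI.2.** *If $n\ge20$ agents use a steady automaton, then*
$$T_n(1/4)\ge\frac1{2T_0}\,e^{n/(50T_0^2)}.$$

*Proof.* Let $f_0$ be the indicator of the states that play $\mathsf A$. At each state, let $f_{j+1}$ be the largest expected value of $f_j$ after one transition, over the success probabilities allowed in Definition VI.1. Steadiness gives $f_{T_0}\le1/4$.

Generate the initial states by letting the agents play $v^0$ for $T_0$ periods before period 1. Afterwards, let them play the Stag-Hunt game with the opponents' share of $\mathsf A$ capped at $2/5$. All success probabilities are then allowed by Definition VI.1.

Fix $t\ge1$. For $0\le j\le T_0$, let $S_j$ be the population average of $f_{T_0-j}$ at time $t-T_0+j$. Then $S_0\le1/4$ and $S_{T_0}=x_{\mathsf A}(t)$. Given the past, $S_{j+1}$ is an average of $n$ independent variables in $[0,1]$, and its mean is at most $S_j$. Hoeffding's inequality, with deviation $1/(10T_0)$ at each step, gives
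$$\mathbb P[x_{\mathsf A}(t)>7/20]\le T_0\,e^{-n/(50T_0^2)}.$$

For $n\ge20$, the cap has no effect while $x_{\mathsf A}\le7/20$. So, for $T$ below the stated bound, the uncapped process satisfies $x_{\mathsf A}(t)\le7/20$ for all $t\le T$ with probability at least $1/2$. Its expected average loss is then at least $13/40>1/4$. ∎

Recall the APLA rule of [1]. With step size $\epsilon'$, an agent moves its strategy towards the action just played by the fraction $\epsilon'\tilde u\varphi$. The aspiration factor $\varphi\in(0,1]$ equals 1 if the measurement $\tilde u$ meets the aspiration level, which is a running average of measurements. Actions are drawn from the strategy, except for uniform trembles with probability $\lambda'$.

**Proposition VI.1.** *Let success and failure be measured as 5 and 1, on the scale of Table I, and let aspiration levels lie in $[1,5]$. If $0<\lambda'\le1/30$ and $\epsilon'$ is sufficiently small, then APLA is steady.*

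*Proof.* The product $\tilde u\varphi$ equals 5 after a success and lies in $(0,1]$ after a failure. Under the conditions of Definition VI.1, its conditional mean is at most $2.6$ after $\mathsf A$ and at least $3$ after $\mathsf B$.

Let $p$ be the weight of $\mathsf A$ in the strategy. Then $\mathsf A$ is played with probability $p+\lambda'(\frac12-p)$. The expected increment of $p$ is therefore at most
$$\epsilon'\big[-0.4\,p(1-p)+\lambda'(\tfrac12-p)(2.6+0.4p)\big].$$
The bracket is negative on $[1/8,1]$, hence at most $-\gamma$ there for some $\gamma>0$. Each increment has absolute value at most $5\epsilon'$. For small $\epsilon'$, the variable $V\doteq e^{p/\sqrt{\epsilon'}}$ thus satisfies, after the first transition,
$$\mathbb E\,V(t+1)\le\big(1-\gamma\sqrt{\epsilon'}/2\big)\,\mathbb E\,V(t)+e^{(1/8+5\epsilon')/\sqrt{\epsilon'}}.$$
Iterating and applying Jensen's inequality gives $\mathbb E\,p(t)\le1/5$ for small $\epsilon'$ and all large $t$, uniformly in the initial state. Then $\mathsf A$ is played with probability at most $1/5+\lambda'/2\le1/4$. ∎

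## VII. Conclusions

A large population can select an efficient equilibrium from noisy measurements of individual utilities, without messages and without a common clock. The optimal time is of order $\log n$, and one finite automaton attains it for all large $n$. Steady rules, including APLA with a small step size, remain at the inferior Stag-Hunt equilibrium for an exponentially long time. SPLA avoid this by amplifying the population's fluctuations until synchronized exploration phases emerge.

Three questions remain open. The first is whether the constants can be made polynomial in $m$ and $1/\delta$. The second is how far Property II.1(b) can be weakened. The third is what happens when the noise is correlated across the population.
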